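\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}

\title{Exact Dynamical System Representation on Compact Star-Shaped Sets: A Ray-by-Ray Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which analytic functions have a quadratic fixed-initial-state constant-input dynamical system (FISCIDS) representation near a compact set star-shaped at the origin. They are exactly the functions whose restrictions to the nearby complex rays can be generated, one ray at a time, by quadratic differential equations with uniformly bounded dimensions, coefficients, and states. No relation between the equations on different rays is required. Without the uniform bound there is exactly one further obstruction, the singular perturbation of a single linear equation. Two entire functions show that neither the bound nor the complex rays can be omitted.
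\end{abstract}

\section{Introduction}

Computing with Lyapunov functions, feedback laws, and predictors requires finite parameterizations of nonlinear functions. Flows of ordinary differential equations (ODEs) provide such parameterizations~\cite{Chen18}, and they have mostly been studied as approximators.

Ohtsuka~\cite{Ohtsuka25} asked what they can represent exactly. His \textit{fixed-initial-state constant-input dynamical system (FISCIDS) representation} of a function $\phi$ on an open subset of $\RR^n$ is a system
\begin{align}
\dot z(\tau)=F(z(\tau))\xi,\quad z(0)=z_0,\quad y(\tau)=h(z(\tau)) \label{eq:F}
\end{align}
whose trajectory exists on $[0,1]$ and gives $y(1)=\phi(\xi)$ for each $\xi$ in that set. It is quadratic, or \textit{Q-FISCIDS}, if $F$ has degree at most two and $h$ is affine. He showed that rational and polynomial representations reduce to quadratic ones, and that nonsingular differentially algebraic (DA) functions on star-shaped sets are representable. Adapting an example of Katriel~\cite{Katriel03}, he also found a representable function that is not DA. On the other hand, the entire DA function $(e^\xi-1)/\xi$ is not generated by any polynomial ODE near the origin~\cite[App.~A]{Binyamini24}. Being DA is therefore neither necessary nor sufficient, and the basic question remains: \textit{Which functions have a Q-FISCIDS representation?}

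There is an evident necessary condition. Freezing $\xi$ turns (\ref{eq:F}) into an autonomous quadratic ODE with output $\phi(\tau\xi)$. This also works for nearby complex $\xi$, with locally uniform bounds. We prove that, for analytic functions near a compact star-shaped set, this condition is sufficient. The ODEs and their initial states may depend on $\xi$ arbitrarily, even discontinuously. They can nevertheless be replaced by one system that has a fixed initial state and is linear in $\xi$.

Nonlinear realization theory relates polynomial and rational systems to observation algebras and input--output equations~\cite{Bartosiewicz88,Wang92,Nemcova09,Pavlov22}. It starts from the responses to time-varying inputs, or from an equation for them, and the realization that an equation provides may be singular~\cite{Wang92}. Here only the responses to constant inputs are given, and no singularity is allowed. Our problem is closer to realization with parameters. For linear time-invariant systems over a Noetherian domain, realizability over the fraction field implies realizability over the ring~\cite{Rouchaleau72}. We show that the corresponding nonlinear statement fails, and we identify the obstruction. In form, our theorem resembles Forelli's theorem on functions that are holomorphic along complex lines~\cite{Forelli77}.

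Our contributions are the following.
\begin{enumerate}
\item We give two necessary and sufficient conditions for an analytic function to have a Q-FISCIDS representation near a compact star-shaped set (Theorem~\ref{th:main}). One is uniformly bounded generation on complex rays. The other replaces the bound by a divisibility test. Neither assumes that the function is DA.
\item We prove a desingularization theorem, which produces a nonsingular polynomial system from nonsingular linear equations for the variations of a function (Theorem~\ref{th:regular}).
\item We show by two entire functions that real rays do not suffice and that the uniform bound cannot be dropped (Examples~\ref{ex:real} and~\ref{ex:bound}).
\end{enumerate}
We do not bound the dimension of the representation, and we do not treat noncompact sets.

The proofs adapt several known ideas. These are the ascending-chain construction of linear equations~\cite{Novikov99}, higher variational equations~\cite{Morales07}, and the removal of apparent singularities by raising the order~\cite{Chen19}. The device of first solving a problem modulo the square of a denominator, by induction on dimension, comes from Artin's approximation theorem~\cite{Artin69}.

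Section~\ref{sec:rays} states the main theorem and collects the tools. Section~\ref{sec:regular} proves the desingularization theorem, and Section~\ref{sec:proof} deduces the main theorem. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation and Terminology:}
We write $\partial=\partial/\partial\tau$, $u^{(j)}=\partial^ju$, and $C=\CC[\xi]$. An \textit{operator} is a finite sum $\sum a_j\partial^j$. It is \textit{monic} if its leading coefficient is one. A ring or module is \textit{stable} if $\partial$ maps it into itself. An algebraic differential equation (ADE) for $u$ is a polynomial $P(Y_0,\ldots,Y_r)$ that vanishes at $Y_j=u^{(j)}$; we write $P(u)=0$. Its \textit{linearization} is $\ell_P=\sum_jP_{Y_j}(u)\partial^j$, and $P_{Y_r}(u)$ is its \textit{separant}. For standard commutative algebra we refer to~\cite{Matsumura86}.

\section{Ray-by-Ray Generation of Nonlinear Functions}\label{sec:rays}

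\subsection{Definitions and Main Theorem}

Let $X\subset\RR^n$ be compact and star-shaped at the origin, and let $\phi$ be real analytic near $X$. We take $\phi$ to be scalar, since representations can be stacked. For small $\varepsilon>0$, $\phi$ extends holomorphically to the star-shaped set
\[
X_\varepsilon=\{\xi\in\CC^n:\operatorname{dist}(\xi,X)<\varepsilon\}.
\]
We put $y(\tau;\xi)=\phi(\tau\xi)$ and $T=[0,1]\times X$.

\begin{definition}[Generated Function]
A function $f:[0,1]\to\CC$ is \textit{generated} if $f=z_1$ for a solution $z:[0,1]\to\CC^N$ of an ODE $\dot z=q(z)$, where $q$ is a complex polynomial map of degree at most two. It is generated \textit{with size at most $b$} if $N$, the absolute values of the coefficients of $q$, and all $|z_i(\tau)|$ are at most $b$.
\end{definition}

A polynomial output of a polynomial ODE is generated, as one sees by adjoining monomials and the output to the state. The number of new states depends only on the dimension and the degrees, so bounded families remain bounded.

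\begin{definition}[Radial Equation]\label{def:radial}
Suppose that $y$ satisfies a nonzero ADE over $\CC[\tau,\xi]$, and let $r$ be the least order of such an ADE. The irreducible ADE $P$ of order $r$, which is unique up to a constant factor, is the \textit{radial equation} of $\phi$. Write $\ell_P=\sum_{j=0}^ra_j\partial^j$; then $a_r\ne0$. The Taylor coefficients of each $a_j$ at $\tau=0$ are polynomials in $\xi$. Let $\delta_P$ be the greatest common divisor of those of $a_r$. The radial equation is \textit{singularly perturbed} if $\delta_P$ fails to divide some Taylor coefficient of some $a_j$.
\end{definition}

Thus singular perturbation means that, after common factors are canceled, the order of $\ell_P$ drops on a hypersurface of inputs.

\begin{theorem}[Characterization of Q-FISCIDS-Representable Functions]\label{th:main}
Let $\phi$ be real analytic near a compact set $X$ that is star-shaped at the origin. The following conditions are equivalent.
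\begin{itemize}
\item[(a)] $\phi$ has a Q-FISCIDS representation on a neighborhood of $X$.
\item[(b)] There exist $\varepsilon,b>0$ such that $y(\cdot;\xi)$ is generated with size at most $b$ for every $\xi\in X_\varepsilon$.
\item[(c)] There exists $\varepsilon>0$ such that $y(\cdot;\xi)$ is generated for every $\xi\in X_\varepsilon$, and the radial equation, which then exists, is not singularly perturbed.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. We note two immediate consequences.

\begin{corollary}[Gluing and Removal of Analytic Parameters]
In the setting of Theorem~\ref{th:main}, each of the following implies (a).
\begin{enumerate}
\item For each $\xi\in X$, $\phi$ has a Q-FISCIDS representation near the segment from $0$ to $\xi$.
\item For real $\xi$ near $X$, $\phi(\tau\xi)$ is a polynomial output on $[0,1]$ of a polynomial ODE of fixed dimension and degrees whose coefficients and initial state are analytic functions of $\xi$.
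\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Both give (b), by extension to nearby complex $\xi$ and compactness.
\end{IEEEproof}

\subsection{A Graded Ring of Trajectories}

Every neighborhood of $X$ contains a compact semialgebraic star-shaped set containing $X$: take a finite union of convex hulls of the origin and a small closed ball. The conditions of Theorem~\ref{th:main} concern neighborhoods, so we assume from now on that $X$ is semialgebraic.

Let $\cO$ be the ring of germs along $X$ of holomorphic functions of $x\in\CC^n$. By Frisch's theorem, the ring of germs along a compact semianalytic Stein set is Noetherian~\cite{Frisch67}, and this applies to $\cO$. An ideal without zeros in $X$ contains a positive sum $\sum g_i\bar g_i$, so the maximal ideals of $\cO$ correspond to the points $a\in X$. By Cartan's Theorem B, the germs vanishing to order $j$ at $a$ form the ideal $(x-a)^j\cO$. Hence $\cO$ and $\CC[x]$ have the same completion at each $a\in X$, and $\cO$ is flat over $\CC[x]$. Define
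\[
\cR=\cO\otimes_{\CC[x]}\CC[\tau,\xi],\qquad x=\tau\xi .
\]
This ring is flat over $\CC[\tau,\xi]$, so it embeds in $\cR[1/\tau]=\cO[\tau^{\pm1}]$. It is thus the ring of germs along $T$ generated by $\tau$, $\xi$, and the functions $g(\tau\xi)$ with $g\in\cO$. It is stable and contains $y$.

A germ $g$ along $T$ is \textit{homogeneous of weight $m\in\mathbb Z$} if $g(\lambda\tau,\xi/\lambda)=\lambda^mg(\tau,\xi)$ for $\lambda$ near $1$. This grades $\cR$, with $\tau$, $y$, and $\xi_i$ of weights $1$, $0$, and $-1$. We give $\partial$ weight $-1$. In an ADE for an element of weight $m$, we give $Y_j$ weight $m-j$. The ring has the following properties.
\begin{itemize}
\item[(R1)] $\cR$ is Noetherian and flat over $C$. For $p\in T$, the ring $\cO_p$ of holomorphic germs at $p$ is flat over $\cR$.
\item[(R2)] Every homogeneous holomorphic germ along $T$ lies in $\cR$. It is a uniform limit on $T$ of polynomials of the same weight.
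\item[(R3)] Every proper homogeneous ideal of $\cR$ has a zero in $T$.
\end{itemize}
The last assertion of (R1) holds because $\cR$ and $\cO_p$ have the same completion at $p$. For (R2), a germ of weight $m$ equals $\tau^mg(\tau\xi)$ with $g\in\cO$. If $m<0$, then $g$ vanishes to order $-m$ at $0$, so the germ has the form $\sum_{|\nu|=-m}\xi^\nu g_\nu(\tau\xi)$. Now apply the Weierstrass approximation theorem on $X$. For (R3), the weight-zero part of the ideal has a zero $a\in X$. If $a\ne0$, multiplication by powers of $\tau$ or of a suitable $\xi_i$ shows that the ideal vanishes at $(1,a)$. If $a=0$, it vanishes at $(0,0)$.

By uniqueness, the solution of a homogeneous ODE with homogeneous initial data of the matching weights is homogeneous. By (R2), it lies in $\cR$ whenever it exists on $T$.

Let $\cB$ be the union of the finitely generated, graded, stable $\CC[\tau,\xi]$-subalgebras of $\cR$. It is a graded stable ring. Its elements are outputs of polynomial systems, because generators of a stable algebra satisfy a polynomial ODE.

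\begin{lemma}[Linear Equations and Division]\label{lm:linear}
Let $\mathcal A$ be $\cR$ or $\cB$.
\begin{itemize}
\item[(i)] A homogeneous monic operator over $\mathcal A$ has a fundamental system in $\mathcal A$ whose Wronskian matrix is invertible over $\mathcal A$.
\item[(ii)] For a vector $g$ over $\mathcal A$, the vectors $g^{(i)}$, $i\ge0$, generate the same $\mathcal A$-module as the polynomial vectors $g^{(i)}(0)$.
\item[(iii)] For every ideal $I\subset C$, the ring $\cR/I\cR$ embeds in $(C/I)[[\tau]]$, and $\cB\cap I\cR=I\cB$. The $C$-module $\cR/\cB$ is flat.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) Let the order be $M$. The solutions $e_0,\ldots,e_{M-1}$ whose Wronskian matrix is the identity at $\tau=0$ exist on $T$ and are homogeneous. The reciprocal of their Wronskian satisfies a homogeneous monic equation of order one. Adjoining it and the $e_i^{(j)}$, $j<M$, to a stable algebra containing the coefficients gives a stable algebra.

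(ii) The homogeneous components of the entries of $g$ form a vector over a graded stable Noetherian subring of $\mathcal A$. The modules generated by its successive derivatives stabilize. This gives a homogeneous monic $L$ with $Lg=0$. Hence $g=\sum_{i<M}g^{(i)}(0)e_i$, and (ii) follows from (i).

(iii) By (ii), an element of $\mathcal A$ whose Taylor coefficients lie in $I$ belongs to $I\mathcal A$. This proves the first two assertions. Since $\cR$ is flat, $\operatorname{Tor}_1^C(\cR/\cB,C/I)=(\cB\cap I\cR)/I\cB=0$.
\end{IEEEproof}

\begin{lemma}[Passage to the FISCIDS Form]\label{lm:form}
If $y\in\cB$, then $\phi$ has a Q-FISCIDS representation near $X$.
\end{lemma}

\begin{IEEEproof}
Let $y$ lie in a stable algebra $C[z]\subset\cR$ with finitely many homogeneous generators $z_j$. We first make their weights nonnegative. Let $z^-$ be the vector consisting of $\xi_1,\ldots,\xi_n$ and the $z_j$ of negative weight. A monomial of negative weight is divisible by an entry of $z^-$. Hence $\dot z^-=Hz^-$ for a homogeneous matrix $H$ over $C[z]$. Write $z^-(0)=\sum_i\xi_i\zeta_i^0$ with homogeneous polynomial vectors $\zeta_i^0$, and solve
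\[
\dot\zeta_i=H\zeta_i,\qquad \zeta_i(0)=\zeta_i^0 .
\]
The $\zeta_i$ have entries in $\cR$, and $z^-=\sum_i\xi_i\zeta_i$. Replacing the $z_j$ of negative weight by these entries gives a larger stable algebra and raises the least weight by one. We repeat this until no $z_j$ has negative weight.

Let $\tilde z$ be the vector of all products $\xi^\nu z_j$ of weight zero. The weight-zero part of $C[z]$ is $\CC[\tilde z]$, and the part of weight $-1$ is $\sum_i\xi_i\CC[\tilde z]$. Thus $\partial\tilde z=F(\tilde z)\xi$ and $y=h(\tilde z)$ with polynomial $F$ and $h$. The entries of $\tilde z(0)$ are polynomials in $\xi$ of weight zero, that is, constants. Separating real and imaginary parts gives a real polynomial FISCIDS representation near $X$. By~\cite[Theorem~3]{Ohtsuka25}, it reduces to a quadratic one.
\end{IEEEproof}

\subsection{Variations}

Let $K_0\subset K$ be differential fields containing $\CC$ as constants, and let $\Lambda$ be a differential $K$-algebra. Let $c=(c_1,\ldots,c_d)$ be formal parameters with $\partial c=0$, where $d$ is arbitrary. We write $U_\alpha$ for the coefficient of $c^\alpha$ in a series $U$. A \textit{variation} of $K$ over $K_0$ with values in $\Lambda$ is a differential $K_0$-algebra homomorphism $\rho:K\to\Lambda[[c]]$ such that $\rho(a)_0=a$ for all $a\in K$.

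Let $P$ be an ADE for $u\in K$ over $K_0$ that has least order $r$ and nonzero separant. A \textit{formal solution} is a series $U\in\Lambda[[c]]$ with $U_0=u$ and $P(U)=0$. The last condition is equivalent to the variational equations
\begin{align}
\ell_PU_\alpha=g_\alpha\qquad(\alpha\ne0), \label{eq:var}
\end{align}
where $g_\alpha$ is a differential polynomial in the $U_\beta$ with $|\beta|<|\alpha|$, and $g_\alpha=0$ for $|\alpha|=1$. A solution up to a given degree therefore extends to a formal solution over a polynomial ring over $\Lambda$.

A formal solution $\Psi$ is \textit{complete} if $d=r$ and its $r$ linear coefficients have nonzero Wronskian. If $\Lambda$ is a field with constants $k$, every formal solution is then of the form $\Psi(\gamma)$, where $\gamma$ is a vector of power series over $k$ without constant terms. Indeed, the lowest-degree coefficients of the difference of two formal solutions lie in $\ker\ell_P$, so $\gamma$ can be found degree by degree.

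\begin{lemma}[Properties of Variations]\label{lm:var}
The following statements hold.
\begin{itemize}
\item[(i)] Let $K\subset K'$, and let $\Lambda$ be a differential $K'$-algebra. A variation of $K$ with values in $\Lambda$ extends to a variation of $K'$ with values in a polynomial ring over $\Lambda$.
\item[(ii)] For each $d$, there is a \textit{generic variation} of $K$ with values in a polynomial ring $\Pi$ over $K$. Every other variation is its image under a differential $K$-algebra homomorphism $\Pi\to\Lambda$.
\item[(iii)] Every formal solution of $P$ is $\rho(u)$ for a variation $\rho$ of the differential field generated by $u$ over $K_0$.
\item[(iv)] Let $f$ and $h$ be polynomial over $\CC$. For every $\alpha$, there is a monic operator over the polynomial ring $\CC[z]$ that annihilates $\rho(h(z))_\alpha$ whenever $z\in K^N$ solves $\dot z=f(z)$ and $\rho$ is a variation of $K$.
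\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (i), choose a transcendence basis $(x_i)$ of $K'$ over $K$. Adjoin indeterminates $x_{i\alpha}$ to $\Lambda$, and set $\rho(x_i)=x_i+\sum_{\alpha\ne0}x_{i\alpha}c^\alpha$. By Hensel's lemma, $\rho$ extends uniquely to a homomorphism on $K'$ with $\rho(a)_0=a$. Define $\partial x_{i\alpha}=\rho(\partial x_i)_\alpha$. The derivations $\partial\rho$ and $\rho\partial$ agree on $K$ and on the $x_i$, hence on $K'$.

Applying this construction to $K_0\subset K$ with $\Lambda=K$ gives (ii). The homomorphism associated with a variation $\rho'$ is $x_{i\alpha}\mapsto\rho'(x_i)_\alpha$.

For (iii), a differential polynomial that is nonzero at $u$ is a unit at $U$. We may therefore assume that $P$ is irreducible. By Ritt's reduction~\cite{Ritt50}, every ADE for $u$, multiplied by a differential polynomial that is nonzero at $u$, lies in the differential ideal generated by $P$. Hence $U$ satisfies every ADE for $u$, and $u\mapsto U$ defines a variation.

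For (iv), let $Z=z+\sum_{\beta\ne0}z_\beta c^\beta$ have indeterminate coefficients. The equation $\dot Z=f(Z)$ defines a derivation of $\CC[z][z_\beta:\beta\neq0]$ that preserves the multidegree given by $\deg z_\beta=\beta$. The part of multidegree $\alpha$ is a finitely generated stable $\CC[z]$-module containing $h(Z)_\alpha$. The ascending chain condition gives the operator.
\end{IEEEproof}

\section{FISCIDS Representations of Regular Functions}\label{sec:regular}

\subsection{Regular Functions and Exact Representation}

An equation that is nonsingular on most rays may degenerate on a cone of exceptional rays. The equation on that cone may in turn degenerate on a smaller cone. We therefore work on all cones at once.

For a homogeneous prime ideal $\fp\subset C$, put
\[
D=C/\fp,\qquad R=\cR/\fp\cR,\qquad B=\cB/\fp\cB .
\]
By Lemma~\ref{lm:linear}, $B\subset R\subset D[[\tau]]$, and $B\cap\delta R=\delta B$ for $\delta\in D$. Let $\kappa$ and $K$ be the fraction fields of $D$ and $R$. A subscript $\kappa$ denotes the tensor product with $\kappa$ over $D$. Let $T_\fp$ be the zero set of $\fp$ in $T$. Variations of $K$ are taken over $\kappa(\tau)$.

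\begin{definition}[Regular Element]
An element $u\in R_\kappa$ is \textit{regular} if, for every multi-index $\alpha$, some monic operator over $R$ annihilates $\rho(u)_\alpha$ for all variations $\rho$ of $K$. The set of regular elements of $R$ is denoted by $G$.
\end{definition}

It suffices to test the generic variation. The condition then says that each $\rho(u)_\alpha$ lies in a finitely generated stable $R$-submodule of $\Pi$. Hence $G$ is a stable ring, $G_\kappa$ is the set of all regular elements, and an element of $G$ that is a unit in $R$ is a unit in $G$. Lemma~\ref{lm:var}(iv) gives $B\subset G$.

The scalings $(\tau,\xi)\mapsto(\lambda\tau,\xi/\lambda)$ preserve $R$ and $\kappa(\tau)$ and multiply $\partial$ by constants, so they transform variations into variations. Consequently $G$ is graded. For the same reason, if $u$ is homogeneous, the operators over $R$ that annihilate all $\rho(u)_\alpha$, for fixed $\alpha$, form a graded left ideal. The monic operators can then be chosen homogeneous.

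\begin{theorem}[Desingularization]\label{th:regular}
For every homogeneous prime ideal $\fp\subset C$, we have $G=B$.
\end{theorem}

The proof occupies the rest of this section and is by induction on $\dim D$. If $\dim D=0$, then $R=\CC[\tau]=B$. \textit{For the rest of the section, we assume that $\dim D>0$ and that the theorem holds for all homogeneous primes $\fq\supsetneq\fp$.}

\subsection{Approximation Along Exceptional Cones}

The first step shows that a regular element agrees with an output of a polynomial system to any prescribed order along a smaller cone.

\begin{lemma}[Approximation]\label{lm:approx}
For every nonzero homogeneous $\delta\in D$, we have $G=B+\delta G$.
\end{lemma}

\begin{IEEEproof}
Let $\fq\supsetneq\fp$ be a homogeneous prime. Let $O=D_\fq$ have maximal ideal $\fm$ and residue field $\bar\kappa$, and put $R_O=R\otimes_DO$ and $B_O=B\otimes_DO$. We claim that every regular $u\in R_O$ satisfies
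\begin{align}
u\in B_O+\fm^jR_O\qquad\text{for all }j\ge0. \label{eq:local}
\end{align}
We use induction on $j$. After subtracting an element of $B_O$, we may assume that $u=\sum_ia_iv_i$, where the $a_i$ minimally generate $\fm^j$ and $v_i\in R_O$. It suffices to show that the reductions $\bar v_i$ modulo $\fm$ are regular for $\fq$. The theorem for $\fq$ then gives $v_i\in B_O+\fm R_O$.

Take the generic variation associated with $\fq$. By Lemma~\ref{lm:var}(i), it extends to a variation $\bar\rho$ of $\bar\kappa((\tau))$ with values in a field $\mathcal U$. By Cohen's structure theorem, $\hat O=\bar\kappa[[\epsilon]]/\mathfrak a$ for a tuple $\epsilon$ of variables and an ideal $\mathfrak a$. Put
\[
\Lambda=\mathcal U[[\epsilon]]/\mathfrak a\,\mathcal U[[\epsilon]],\qquad\partial\epsilon=0 .
\]
This is a Noetherian local ring, it is flat over $O$, and $\Lambda/\fm\Lambda=\mathcal U$. The inclusion $R_O\subset O[[\tau]]$ gives a map $R_O\to\Lambda$, which is injective modulo $\fm$ by Lemma~\ref{lm:linear}(iii). We thus have local homomorphisms
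\[
O\to(R_O)_{\fm R_O}\to\Lambda .
\]
Their composite is flat, and the second is a field extension modulo $\fm$. By the fiberwise flatness criterion~\cite[Tag 00MP]{Stacks}, the second is flat. In particular, $\Lambda$ embeds in $\Lambda\otimes_RK$.

Expand the elements of $R_O$ in powers of $\epsilon$, and apply $\bar\rho$ to each coefficient. This defines a differential $O[\tau]$-algebra homomorphism $\rho:R_O\to\Lambda[[c]]$. It extends to a variation of $K$ with values in $\Lambda\otimes_RK$. Let $L$ be the monic operator associated with $u$ and $\alpha$. Then, in $\Lambda$,
\[
0=L\rho(u)_\alpha=\sum\nolimits_ia_i\,L\rho(v_i)_\alpha .
\]
By flatness, the $a_i$ minimally generate $\fm^j\Lambda$. Hence each $L\rho(v_i)_\alpha$ lies in $\fm\Lambda$. In other words, the reduction of $L$ modulo $\fq$ annihilates $\bar\rho(\bar v_i)_\alpha$. Thus $\bar v_i$ is regular, which proves (\ref{eq:local}).

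The associated primes of $D/\delta D$ are homogeneous. By primary decomposition, $D/\delta D$ embeds in a finite direct sum of Artinian quotients of the corresponding rings $O$. This map remains injective after tensoring with the flat $C$-module $\cR/\cB$. Hence (\ref{eq:local}) gives $G\subset B+\delta R$. Finally, if $u=\hat u+\delta v$ with $u\in G$ and $\hat u\in B$, then $v$ is regular.
\end{IEEEproof}

The ring $G$ is not known to be Noetherian. The next lemma supplies the finiteness that we need.

\begin{lemma}[Linear Equations over $G$]\label{lm:simple}
Every finite subset of $G_\kappa$ is annihilated by a homogeneous monic operator over $G$. The only stable ideals of $G_\kappa$ are $0$ and $G_\kappa$.
\end{lemma}

\begin{IEEEproof}
We first note that a homogeneous ideal of $G$ without zeros in $T_\fp$ equals $G$. By (R3), there is a homogeneous relation $\sum b_ia_i=1$ with $a_i$ in the ideal and $b_i\in R$. Replace the $b_i$ by nearby homogeneous polynomials, using (R2). The new sum lies in the ideal and has no zeros in $T_\fp$. It is a unit in $R$ by (R3), hence in $G$.

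Let $g\in G^s$ have homogeneous entries that are linearly independent over $\kappa$. Let $N\subset D^s$ be generated by the vectors $g^{(i)}(0)$, and let $\mathcal M\subset G^s$ be generated by the vectors $g^{(i)}$. We claim that
\begin{align}
\mathcal M=GN. \label{eq:module}
\end{align}
The module $N$ is graded of rank $s$. Hence $\delta D^s\subset N$ for some nonconstant homogeneous $\delta$. By Lemma~\ref{lm:approx}, there is a homogeneous $\hat g\in B^s$ with
\[
g^{(i)}-\hat g^{(i)}\in\delta^2G^s\subset\delta GN\qquad(i\ge0).
\]
By the graded Nakayama lemma, the $\hat g^{(i)}(0)$ generate $N$. By Lemma~\ref{lm:linear}(ii), the $\hat g^{(i)}$ generate $BN$. Therefore $\mathcal M\subset GN=\mathcal M+\delta GN$.

The annihilator of the finitely generated graded module $GN/\mathcal M$ thus contains an element of $1+\delta G$. It also contains every determinant formed from $s$ of the vectors $g^{(i)}$. At a point of $T_\fp$ with $\delta(\xi)\ne0$, the entries of $g(\cdot,\xi)$ are linearly independent analytic functions on $[0,1]$, so one of these determinants is nonzero. Hence the annihilator has no zeros in $T_\fp$, and (\ref{eq:module}) follows.

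By (\ref{eq:module}), $\mathcal M$ is finitely generated, so a homogeneous monic operator over $G$ annihilates $g$. Every finite subset of $G_\kappa$ lies in the $\kappa$-span of the entries of such a vector $g$. This proves the first assertion. Moreover, $\mathcal M_\kappa=G_\kappa^s$. For nonzero $\lambda\in\kappa^s$, the derivatives of $\lambda^\top g$ therefore generate the unit ideal. This proves the second.
\end{IEEEproof}

\subsection{Removal of Singularities}

\begin{lemma}[A Complete Solution over $G_\kappa$]\label{lm:complete}
Every homogeneous $u\in G$ satisfies a nonzero ADE over $\kappa[\tau]$. An irreducible ADE of least order for $u$ has a complete formal solution with coefficients in $G_\kappa$.
\end{lemma}

\begin{IEEEproof}
If $u$ satisfied no nonzero ADE, then $u\mapsto u+c_1w$, with $w$ a differential indeterminate, would define a variation. This contradicts regularity. Let $P$ be irreducible of least order $r$.

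Let $\Lambda\supset K$ be a differential field with constants $k$. By Lemma~\ref{lm:var}(i) and (iii), each coefficient of a formal solution over $\Lambda$ is annihilated by a homogeneous monic operator over $R$. By Lemma~\ref{lm:linear}(i), it lies in $kR_\kappa$. The constants of $K$ are $\kappa$, so the Wronskian criterion gives $kR_\kappa\cong k\otimes_\kappa R_\kappa$.

Choosing $\Lambda$ large enough shows that $\ell_P$ has $r$ independent solutions in $k\otimes_\kappa R_\kappa$, and hence in $R_\kappa$. Take them as the linear coefficients of $\Psi$. Suppose that the coefficients of degree less than $|\alpha|$ have been chosen in $R_\kappa$. They extend to a formal solution over some $\Lambda$, so (\ref{eq:var}) has a solution in $k\otimes_\kappa R_\kappa$. A $\kappa$-linear projection $k\to\kappa$ gives a solution $\Psi_\alpha\in R_\kappa$.

Finally, apply a variation $\rho$ of $K$, with new parameters, to each coefficient of $\Psi$. The result is a formal solution in the old and new parameters together, with coefficients $\rho(\Psi_\alpha)_\beta$. These are annihilated by the monic operators associated with $u$. Hence every $\Psi_\alpha$ is regular.
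\end{IEEEproof}

Fix a homogeneous $u\in G$, with $r$ and $\Psi$ as in Lemma~\ref{lm:complete}. Put
\[
A_M=\kappa[\tau,u,\ldots,u^{(M)}],\qquad\Omega_M=\Omega_{A_M/\kappa[\tau]},
\]
where $\Omega$ denotes the module of K\"ahler differentials. The next lemma removes the singularities in time by raising the order.

\begin{lemma}[Smoothness at High Order]\label{lm:smooth}
For all sufficiently large $M$, the module $\Omega_M\otimes_{A_M}G_\kappa$ is locally free of rank $r$.
\end{lemma}

\begin{IEEEproof}
Let $\fn$ be a prime of $G_\kappa$. We find $S\in A_{M'}\setminus\fn$, for some $M'$, such that $\Omega_M[1/S]$ is free of rank $r$ for all $M\ge M'$. The lemma then follows from the quasi-compactness of $\operatorname{Spec}G_\kappa$.

Let $k$ be the residue field of $\fn$. The Taylor map
\[
G_\kappa\to k[[s]],\qquad g\mapsto\sum\nolimits_i(g^{(i)}\bmod\fn)\,s^i/i!
\]
carries $\partial$ to $\partial/\partial s$, so it is injective by Lemma~\ref{lm:simple}. Composing it with $u\mapsto\Psi$ gives a differential homomorphism
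\[
\pi:\bigcup\nolimits_MA_M\to k[[s,c_1,\ldots,c_r]],
\]
which remains injective after setting $c=0$.

For $M\ge r$, the rings $A_M$ have the same fraction field and have dimension $r+1$. Let $\hat A_M$ be the completion of $A_M\otimes_\kappa k$ at the $k$-point defined by $\fn$. It is flat over $A_M$ and has dimension $r+1$. By excellence, it is reduced, and its localizations at primes lying over the zero ideal of $A_M$ are regular local rings. The derivation extends continuously to maps $\hat A_M\to\hat A_{M+1}$. Thus $\hat A=\varinjlim\hat A_M$ is a reduced differential ring, and $\pi$ extends to it.

The linear coefficients of $\pi(u)$ in $c$ have nonzero Wronskian, so their Taylor coefficient vectors span $k^r$. Hence $\pi:\hat A_{M_0}\to k[[s,c]]$ is surjective for some $M_0\ge r$. By comparison of dimensions, its kernel $J$ is a minimal prime. Let $J'\supset J$ be the kernel of the composite with $c\mapsto0$. Since $J'\cap A_{M_0}=0$, the localization at $J'$ is a domain. Hence $aJ=0$ for some $a\notin J'$.

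In a reduced differential ring, $ag=0$ implies $\dot ag^2=0$ and thus $\dot ag=0$. So $a^{(i)}J=0$ in $\hat A$ for all $i$. The image of $a$ in $k[[s]]$ is nonzero, so some $a^{(i)}$ is a unit. Since $J$ is finitely generated, there is $M_1\ge M_0$ such that $J$ maps to zero in $\hat A_M$ for all $M\ge M_1$.

For such $M$, we obtain $\iota:k[[s,c]]=\hat A_{M_0}/J\to\hat A_M$ with $\pi\iota=\mathrm{id}$. Given $g\in A_M$, choose $b,b'\in A_{M_0}$ with $b\ne0$ and $bg=b'$. Then $b\,\iota\pi(g)=b'=bg$. By flatness, $b$ is not a zero divisor in $\hat A_M$, so $\iota\pi(g)=g$. By $k$-linearity and continuity, $\pi:\hat A_M\to k[[s,c]]$ is an isomorphism.

Put $M'=M_1+1$. Since $\pi(\tau)-s\in k$, faithful flatness shows that $\Omega_{M'}$ is free of rank $r$ at $\fn\cap A_{M'}$. Moreover, $\hat A_{M_1}\to\hat A_{M'}$ is an isomorphism, so $\Omega_{A_{M'}/A_{M_1}}$ vanishes at that prime. This means that some ADE for $u$ of order $M'$ has separant $S_0\notin\fn$. Differentiating this ADE shows that $A_M[1/S_0]=A_{M'}[1/S_0]$ for all $M\ge M'$. A suitable multiple of $S_0$ is the required $S$.
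\end{IEEEproof}

The last lemma extends a nonsingular system from the cone to all inputs without causing blow-up on $[0,1]$.

\begin{lemma}[Extension from a Cone]\label{lm:extend}
Suppose that a homogeneous $v\in R$ satisfies finitely many homogeneous ADEs $P_i\in B[Y_0,\ldots,Y_M]$. If the elements $(P_i)_{Y_M}(v)$ generate the unit ideal of $R$, then $v\in B$.
\end{lemma}

\begin{IEEEproof}
Differentiation gives $S_i(v)v^{(M+1)}=V_i(v)$, where $S_i=(P_i)_{Y_M}$ and $V_i\in B[Y_0,\ldots,Y_M]$. Lift the coefficients homogeneously to $\cB$, and lift $v$ to a homogeneous $\tilde v\in\cR$. Let $p_j$ be homogeneous generators of $\fp$. By hypothesis, there are homogeneous $g_i,g_j',g_j''\in\cR$ such that $Y=\tilde v$ solves
\begin{multline}
\Big[\sum\nolimits_ig_iS_i(Y)+\sum\nolimits_jp_jg_j'\Big]Y^{(M+1)}\\
=\sum\nolimits_ig_iV_i(Y)+\sum\nolimits_jp_jg_j'' \label{eq:lift}
\end{multline}
with the bracket equal to one.

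Using (R2), replace $g_i,g_j',g_j''$ by homogeneous polynomials that are close to them on $T$. By continuous dependence, the solution $\hat v$ with the same initial data exists on $T$, and the bracket $q$ along $\hat v$ has no zeros on $T$. By (R2), $\hat v$ and $1/q$ lie in $\cR$. Adjoining $\hat v,\ldots,\hat v^{(M)},1/q$ to a stable algebra containing the coefficients shows that $\hat v\in\cB$.

Modulo $\fp$, $v$ solves (\ref{eq:lift}) for every choice of $g_i,g_j',g_j''$. At $\tau=0$, $q$ is a nonzero constant, because it has weight zero. Uniqueness of solutions in $D[[\tau]]$ shows that $\hat v$ reduces to $v$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:regular}]
Let $u\in G$ be homogeneous, and let $w_1,\ldots,w_r$ be the linear coefficients of $\Psi$. By Lemma~\ref{lm:simple}, a homogeneous monic operator $L$ over $G$ annihilates them. Multiplying on the left by a power of $\partial$, we may assume that its order $M\ge r$ is as in Lemma~\ref{lm:smooth}.

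Let $\mathcal N$ be the graded $G$-module spanned by the linearizations of all ADEs for $u$ over $D[\tau]$ of order at most $M$. Then $\Omega_M\otimes G_\kappa$ is the module of operators over $G_\kappa$ of order at most $M$, modulo $\mathcal N_\kappa$. Every operator in $\mathcal N$ annihilates the $w_i$. Evaluation at $(w_1,\ldots,w_r)$ therefore defines a map $\Omega_M\otimes G_\kappa\to G_\kappa^r$ of rank $r$. Its source is torsion-free of rank $r$, so it is injective. Thus $L\in\mathcal N_\kappa$. Clearing denominators and taking homogeneous components gives
\begin{align}
\delta L=\sum\nolimits_{i\ge1}g_i\ell_{P_i}, \label{eq:key}
\end{align}
where $0\ne\delta\in D$, the $g_i\in G$, and the ADEs $P_i$ of order at most $M$ are homogeneous.

By Lemma~\ref{lm:approx}, there are homogeneous $\hat u,\hat g_i\in B$ and $v\in G$ with
\[
u=\hat u+\delta^2v,\qquad g_i\equiv\hat g_i\pmod{\delta^2R}.
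\]
Define ADEs for $v$ by
\[
P_i^*(Y)=\frac{P_i(\hat u+\delta^2Y)}{\delta^2}\quad(i\ge1),\qquad
P_0^*=\frac1\delta\sum_{i\ge1}\hat g_iP_i^* .
\]
We check that their coefficients lie in $B$. The nonconstant terms of $P_i(\hat u+\delta^2Y)$ have coefficients in $\delta^2B$. Since this polynomial vanishes at $v$, its constant term lies in $B\cap\delta^2R=\delta^2B$. Modulo $\delta^2R$, the nonconstant part of $P_i^*$ is the linear form corresponding to $\ell_{P_i}$. By (\ref{eq:key}), that of $\sum\hat g_iP_i^*$ corresponds to $\delta L$. The same argument now shows that $P_0^*$ has coefficients in $B$.

Put $S_i=(P_i^*)_{Y_M}(v)$. Since $L$ is monic, we have $S_0\in1+\delta R$, and (\ref{eq:key}) gives $\sum_{i\ge1}g_iS_i=\delta$. The $S_i$ therefore generate the unit ideal. By Lemma~\ref{lm:extend}, $v\in B$, and so $u\in B$.
\end{IEEEproof}

\section{From Rays to a Single System}\label{sec:proof}

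We now take $\fp=0$. By Theorem~\ref{th:regular} and Lemma~\ref{lm:form}, condition (a) of Theorem~\ref{th:main} follows once $y$ is shown to be regular. The following lemma of Hartogs type combines the information from different rays.

\begin{lemma}[Joint Holomorphy]\label{lm:hartogs}
Let $\Delta\subset\CC$ be a disc, and let $W\subset\CC^n$ be a polydisc. Consider a linear equation $\ell w=g$ with holomorphic data on $\Delta\times W$ and leading coefficient $S$. Suppose that $Z=\{\xi:S(\cdot,\xi)\equiv0\}$ has codimension at least two. Suppose also that, for a dense set of $\xi$, all local solutions extend holomorphically to $\Delta$.

Let $\tau_1\in\Delta$ satisfy $\sigma:=S(\tau_1,\cdot)\not\equiv0$, and let $w$ be a solution whose initial data at $\tau_1$ are holomorphic on $W$. Then, after shrinking $W$ about its center, $\sigma^mw$ is holomorphic on $\Delta\times W$ for some $m$.
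\end{lemma}

\begin{IEEEproof}
Let $S(\tau_2,\xi')\ne0$. Choose a circle $\Gamma\subset\Delta$ enclosing $\tau_2$ and a path from $\tau_2$ to $\Gamma$, both avoiding the zeros of $S(\cdot,\xi')$. For $\xi$ near $\xi'$, a solution with holomorphic initial data at $\tau_2$ continues holomorphically along the path and once around $\Gamma$. For a dense set of $\xi$, it agrees near $\tau_2$ with its Cauchy integral over $\Gamma$. By continuity, this holds for all $\xi$ near $\xi'$. Since $\Gamma$ can be arbitrarily close to the boundary of $\Delta$, the solution is holomorphic on $\Delta\times\{\xi:S(\tau_2,\xi)\ne0\}$. The same argument applies to $\ell w=0$.

In particular, $w$ is holomorphic where $\sigma\ne0$. For any $\xi'\notin Z$, choose $\tau_2$ with $S(\tau_2,\xi')\neq0$. For $\xi$ near $\xi'$, write $w=w_0+\sum\lambda_i(\xi)w_i$, using a particular solution and a fundamental system based at $\tau_2$. By Cramer's rule at $\tau_1$, the $\lambda_i$ are meromorphic. Thus $w$ is meromorphic off $\Delta\times Z$, with poles only on $\sigma=0$. Only finitely many irreducible components of this hypersurface meet a smaller polydisc. Hence $\sigma^mw$ is holomorphic there off $\Delta\times Z$ for large $m$, and it extends across this set of codimension at least two.
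\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\textit{(a) implies (b).} Rescaling time shows that the output of (\ref{eq:F}) is $\phi(\tau\xi)$. By compactness, the trajectories exist and are uniformly bounded for $\xi\in X_\varepsilon$ if $\varepsilon$ is small. By the identity theorem, the output is still $\phi(\tau\xi)$. It remains only to adjoin the output to the state.

\textit{Generic rays.} Let $k_0$ be the countable field generated by the Taylor coefficients of $\phi$ at $0$. Call $\xi\in\CC^n$ \textit{generic} if its coordinates are algebraically independent over $k_0$. Generic points are dense. The coefficients of an ADE for $y$ with prescribed monomials in $\tau,Y_0,Y_1,\ldots$ are the solutions of a linear system over $k_0[\xi]$. The rank of this system is unchanged at a generic point.

A generated function satisfies a nonzero ADE. Hence the radial equation $P$ exists as soon as one generic ray is generated, and it can be taken with coefficients in $k_0$. At each generic $\xi$, it specializes to an ADE of least order for $y(\cdot;\xi)$ over $\CC(\tau)$, with nonzero separant. By uniqueness, $P$ is homogeneous. Therefore $\delta_P$ and its factors are homogeneous polynomials.

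\textit{(b) implies (c).} Suppose that $P$ is singularly perturbed. Then some irreducible factor $\eta$ of $\delta_P$ divides $a_r$ to a higher power than it divides some other $a_j$. By Lemma~\ref{lm:linear}(iii), this divisibility holds in $\cR$. Divide $\ell_P$ by the largest possible power of $\eta$ to obtain $\ell'$. There are arbitrarily small $\xi^*$ on the cone $\eta=0$ at which $\ell'$ is nonzero and has order less than $r$. Fix one, and take generic points $\xi^i\to\xi^*$.

Pad the generating systems for the $\xi^i$ to a common dimension, and regard their coefficients as constant states. They become uniformly bounded trajectories of one polynomial ODE. They therefore extend, with uniform bounds, to a fixed complex disc about $\tau=0$. By Lemma~\ref{lm:var}(i), (iii), and (iv), with $|\alpha|=1$, the $r$-dimensional solution space of $\ell'$ at $\xi^i$ is annihilated by a monic operator of a fixed order $M$. The coefficients of these operators are holomorphic and uniformly bounded on the disc.

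Choose a basis of each solution space whose initial vectors $(w(0),\ldots,w^{(M-1)}(0))$ are orthonormal. Along a subsequence, these bases converge locally uniformly to $r$ linearly independent functions. Near $\tau=0$, the limits are annihilated by $\ell'$ at $\xi^*$. This is impossible for a nonzero operator of order less than $r$.

\textit{(c) implies (a).} Fix $p\in T$, and let $\Delta\times W$ be a small polydisc centered at $p$ on which $\xi,\tau\xi\in X_\varepsilon$. The operator $\ell=\ell_P/\delta_P$ has coefficients in $\cR$. The Taylor coefficients of its leading coefficient $S$ have no common factor, so the set $Z$ of Lemma~\ref{lm:hartogs} has codimension at least two. Choose $\tau_1$ and $\sigma$ as in that lemma. For $\sigma\delta_P\ne0$, let $\Psi$ be the complete formal solution of $P$ near $\tau_1$ defined by
\[
\Psi^{(j)}(\tau_1)=y^{(j)}(\tau_1)+c_{j+1}\qquad(0\le j<r).
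\]

Let $\xi\in W$ be generic with $\sigma(\xi)\ne0$. On a disc about any $\tau_2\in\Delta$, the function $y(\cdot;\xi)$ is a component of a holomorphic solution of a quadratic ODE. For $\tau_2\ne0$, this follows from $y(\tau;\xi)=y(\tau/\tau_2;\tau_2\xi)$. By Lemma~\ref{lm:var}, the coefficients of all formal solutions satisfy monic linear equations with holomorphic coefficients on that disc. Hence every $\Psi_\alpha(\cdot,\xi)$ continues along all paths in $\Delta$ and is holomorphic on $\Delta$. The same is true of every solution of (\ref{eq:var}), which differs from $\Psi_\alpha$ by a combination of the linear coefficients of $\Psi$.

We can therefore apply Lemma~\ref{lm:hartogs} to (\ref{eq:var}), by induction on $|\alpha|$, clearing powers of $\sigma\delta_P$ at each step. It follows that $(\sigma\delta_P)^m\Psi_\alpha\in\cO_p$ for some $m$ depending on $\alpha$.

Let $\rho$ be the generic variation of $K$, with values in $\Pi$, and fix $\alpha$. The ring $\cO_p\otimes_\cR\Pi$ is a polynomial ring over a localization of $\cO_p$. Over its fraction field, we have $\rho(y)=\Psi(\gamma)$ with $\partial\gamma=0$. Thus $\rho(y)_\alpha$ is a combination, with constant coefficients, of finitely many elements of $\cO_p$. Since $\cO_p$ is Noetherian, a monic operator over $\cO_p$ annihilates these elements, and hence $\rho(y)_\alpha$. Let $M$ be its order.

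By flatness (R1), every $\cO_p$-linear relation among the elements $\partial^j\rho(y)_\alpha$, $0\le j\le M$, is a combination of $\cR$-linear relations. So some operator over $\cR$ annihilates $\rho(y)_\alpha$ and has a leading coefficient that is nonzero at $p$. The leading coefficients of all annihilating operators, together with zero, form a homogeneous ideal of $\cR$. Since $p$ was arbitrary, this ideal has no zeros in $T$, and it contains $1$ by (R3).

Hence $y$ is regular. Theorem~\ref{th:regular} gives $y\in\cB$, and Lemma~\ref{lm:form} gives (a).
\end{IEEEproof}

\section{Entire Functions Without Q-FISCIDS Representations}\label{sec:examples}

Put $E(v)=(e^v-1)/v$. The two entire functions below have no Q-FISCIDS representation on any neighborhood of the origin in $\RR^2$.

\begin{example}[Real Rays Do Not Suffice]\label{ex:real}
Let $q(\xi)=\xi_1^2+\xi_2^2+\xi_1^2\xi_2^2$ and $\phi(\xi)=\xi_1^2E(q(\xi))$. For real $\xi\ne0$,
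\[
y=\mu\,\frac{e^{q(\tau\xi)}-1}{1+\mu\xi_2^2\tau^2},\qquad
\mu=\frac{\xi_1^2}{\xi_1^2+\xi_2^2}\in[0,1].
\]
The states $\mu$, $\xi$, $\tau$, $e^{q(\tau\xi)}$, and $(1+\mu\xi_2^2\tau^2)^{-1}$ satisfy one fixed polynomial ODE. So $y(\cdot;\xi)$ is generated with uniformly bounded size for $\xi$ in any bounded real set.

However, there are arbitrarily small complex $\xi$ with $q(\xi)=0$ and $\xi_1\xi_2\ne0$. For such $\xi$,
\[
y=\frac{e^{q(\tau\xi)}-1}{\xi_2^2(\tau^2-1)}.
\]
This function is transcendental over $\CC(\tau)$ and satisfies an inhomogeneous linear ADE of order one. The linearization has the solution $e^{q(\tau\xi)}/(\tau^2-1)$, which has a pole at $\tau=1$. By Lemma~\ref{lm:var}, $y(\cdot;\xi)$ is not generated. Thus (b) fails for $X=\{0\}$.
\end{example}

\begin{example}[The Uniform Bound Is Needed]\label{ex:bound}
Let
\[
\phi(\xi)=\xi_1\int_0^1e^{s(1+\xi_1)}E(\xi_1-s\xi_2)\,ds .
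\]
With $a=s\xi_1$ and $a'=a+\xi_1-s\xi_2$, we have
\[
y=\xi_1\int_0^1e^s\,\frac{e^{\tau a'}-e^{\tau a}}{a'-a}\,ds .
\]
Since $\xi_2a-\xi_1^2=-\xi_1(a'-a)$ and $\xi_2a'-\xi_1^2=(\xi_2-\xi_1)(a'-a)$, it follows that
\begin{multline}
\xi_2\dot y-\xi_1^2y=\xi_1^2E(1+\tau\xi_1)\\
+\xi_1(\xi_2-\xi_1)e^{\tau\xi_1}E(1+\tau\xi_1-\tau\xi_2). \label{eq:slow}
\end{multline}
For complex $\xi$ with $|\xi_1|,|\xi_2|<1/2$, the arguments of $E$ in (\ref{eq:slow}) do not vanish on $[0,1]$, so the right-hand side is generated. Hence $y(\cdot;\xi)$ is generated for every such $\xi$, and even in bounded dimension. Indeed, (\ref{eq:slow}) is an explicit ODE if $\xi_2\ne0$ and a formula for $y$ if $\xi_2=0\ne\xi_1$, while $y=0$ if $\xi=0$.

The right-hand side of (\ref{eq:slow}) lies in $K_1=\CC(\tau,\xi)(e^{\tau\xi_1},e^{\tau\xi_2})$. Suppose that $y$ were algebraic over $K_1$. Its normalized trace would then solve (\ref{eq:slow}) in $K_1$. Expand this solution as an iterated Laurent series in the two algebraically independent exponentials. Its constant term $f\in\CC(\tau,\xi)$ would satisfy
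\[
\xi_2\dot f-\xi_1^2f=-\frac{\xi_1^2}{1+\tau\xi_1}.
\]
This is impossible, because the left-hand side cannot have a simple pole in $\tau$.

Thus $y$ is transcendental over $K_1$. There is therefore a variation that fixes $K_1$ and sends $y$ to $y+c_1\exp(\tau\xi_1^2/\xi_2)$. If $\phi$ were representable near the origin, Lemma~\ref{lm:var} would give a monic operator annihilating this exponential, with coefficients holomorphic near $(\tau,\xi)=(0,0)$. Then $\xi_1^2/\xi_2$ would satisfy a monic polynomial equation with bounded coefficients. It would be bounded near the origin, which is false. By Theorem~\ref{th:main}, the radial equation of $\phi$ is singularly perturbed.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Near a compact star-shaped set, an analytic function has a Q-FISCIDS representation exactly when its nearby complex rays are generated with uniformly bounded size. For such families of rays, the fixed initial state and the linear dependence on the input cost no generality. If the rays are generated without a uniform bound, the only obstruction to combining them appears in the first variation of the radial equation. It remains open to bound the dimension of the resulting system and to decide when one representation covers a whole noncompact domain.

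\end{document}
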